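# RESONANCE IN ONLINE LUM CLASSIFICATION: WHICH THRESHOLD SCHEDULES ARE CONSISTENT?

Claude

*Autonomous unpublished manuscript*

**Abstract:** All loss functions of the Large-margin Unified Machines (LUMs) lead to the same Bayes rule. In this paper we ask whether an online kernel algorithm may therefore change the LUM threshold freely as it runs. It may not, and we determine exactly which schedules are allowed. With step sizes $\eta_t=\eta_1t^{-\alpha}$, the average excess misclassification error tends to zero for all universal kernels and all distributions if and only if the local distribution of the thresholds is asymptotically stationary, in mean, on the scale of $t^\alpha$ iterations. The pointwise form of this condition characterizes the schedules for which some vanishing regularization makes the last iterate universally consistent. For example, the schedule $c_t=1+\sin(t^\theta)$, $0<\theta<1$, fails exactly when $\theta=1-\alpha$. Sufficiency covers non-identical sampling distributions. Necessity already holds for a Gaussian kernel and i.i.d. samples on four points.

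**Keywords:** online classification; LUM loss with varying threshold; universal consistency; resonance; reproducing kernel Hilbert spaces

**2010 MR Subject Classification:** 62H30; 62L20; 68T05

## 1 Introduction

The Large-margin Unified Machines of Liu, Zhang and Wu [1] connect soft and hard classification through a parameter $c\in[0,\infty]$. We index their loss functions by the threshold $\tau=c/(1+c)\in[0,1]$.

**Definition 1.1** Fix $a>0$. For $0\le\tau<1$ the LUM loss is
$$V_\tau(u)=\begin{cases}1-u&\text{if }u\le\tau,\\[2pt](1-\tau)\Big(1+\dfrac{u-\tau}{a(1-\tau)}\Big)^{-a}&\text{if }u>\tau,\end{cases}$$
and $V_1(u)=(1-u)_+$ is the hinge loss.

For a fixed threshold, comparison theorems and learning rates are given in [2, 3]. Building on online learning with varying thresholds [4] and with non-identical distributions [5, 6], Wang [7] let the LUM parameter change with the iteration and obtained learning rates for $a=1$ and $c_t=c_1t^{-\theta}$. That analysis treats the varying loss as a vanishing perturbation of $V_0$. However, every $V_\tau$ is calibrated for classification, and so is every mixture of them. It is natural to ask whether $c_t$ has to settle down at all. *Which schedules $\{c_t\}$ lead to the Bayes risk?*

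Our first contribution is a sufficient condition which requires no convergence, monotonicity or small variation. It covers slow wandering, rapid alternation and random thresholds. The second contribution is that the same condition is necessary. In particular, moving among consistent losses can give an inconsistent algorithm.

The reason is that the losses agree on the sign of their minimizers but not on their size. Near iteration $t$, the algorithm needs about $t^\alpha$ steps to respond to a change of loss. It follows slower changes and averages faster ones. Changes on exactly this scale keep the iterate moving, and the kernel carries the motion to other points, where it changes the sign. We call this resonance.

Several lines of work are related. Regret bounds for changing losses [8, 9] use path length or total variation. Total variation does not decide our question: alternating two thresholds at every step has linear variation and is consistent, while $1+\sin(t^{1-\alpha})$ has sublinear variation and is not. For a fixed loss, necessary conditions and sufficient conditions on the step sizes are given in [10]. Windows of fixed cumulative step size come from the Kushner–Clark condition, which characterizes the noise sequences under which stochastic approximation converges [11]. Here the iterates need not converge, and only their signs matter. Oscillating losses are studied experimentally in [12], and a different resonance, between momentum and covariate shift, is described in [13]. We know of no earlier necessary condition on a threshold schedule.

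Section 2 gives the setting and the main results. Section 3 contains the key lemmas, and Section 4 proves the theorems. Section 5 treats examples, and Section 6 concludes. Two facts about the loss are proved in the Appendix.

## 2 Backgrounds and Main Results

Let $(X,d)$ be a compact metric space, $Y=\{-1,1\}$, and $\rho$ a Borel probability measure on $X\times Y$ with marginal $\rho_X$ and conditional distributions $\rho_x$. Put $p(x)=\rho_x(1)$ and $f_\rho=2p-1$. The misclassification error is $\mathcal R(\mathcal C)=\rho\{y\ne\mathcal C(x)\}$. It is minimized by $f_{bayes}=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$.

### 2.1 Sampling with Non-identical Distributions

The samples $z_t=(x_t,y_t)$ are independent. The law $\rho^{(t)}$ of $z_t$ has conditional distributions $\rho_x$ and marginal $\rho_X^{(t)}$. Besides the i.i.d. case $\rho^{(t)}=\rho$, we allow the model of [5–7], in which
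$$f_\rho\in C^s(X),\qquad\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}\le Ct^{-b}\tag{2.1}$$
for some $0<s\le1$ and $b>0$. Here $C^s(X)$ is the Hölder space.

### 2.2 The Reproducing Kernel Hilbert Space

Let $K$ be a Mercer kernel on $X$ with RKHS $(\mathcal H_K,\|\cdot\|)$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. The kernel is *universal* if $\mathcal H_K$ is dense in $C(X)$. We fix $\sigma>0$ and put $G(x,x')=\exp\{-(x-x')^2/(2\sigma^2)\}$. This kernel is universal and strictly positive definite on $[-1,1]$, see [14].

**Definition 2.2** The sampling has *drift exponent* $b$ if (2.1) holds and $\|f\|_{C^s(X)}\le C\|f\|$ for all $f\in\mathcal H_K$.

The last inequality follows from the usual kernel condition $\|K_x-K_{x'}\|\le\kappa_{2s}d(x,x')^s$.

### 2.3 Some Conventions

Let $W_\tau$ be minus the left derivative of the convex function $V_\tau$. It is nonincreasing with values in $[0,1]$, equals $1$ on $(-\infty,0]$, and is at most $1/2$ on $[1+a,\infty)$. The Appendix shows that
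$$0\le V_\tau(u)-V_{\tau'}(u)\le\tau'-\tau\qquad(\tau\le\tau').\tag{2.2}$$

Let $\mathcal P$ be the set of probability measures on $[0,1]$. It is compact for the Wasserstein distance
$$\|\pi-\pi'\|_*=\sup\Big\{\int\varphi\,d(\pi-\pi'):\varphi\text{ is 1-Lipschitz}\Big\}.$$
For $\pi\in\mathcal P$ put $V_\pi=\int V_\tau\,d\pi(\tau)$ and $W_\pi=\int W_\tau\,d\pi(\tau)$. A subscript $\tau$ corresponds to a point mass. For $p\in[0,1]$ define
$$\phi^p_\pi(u)=pV_\pi(u)+(1-p)V_\pi(-u),\qquad\psi^p_\pi(u)=pW_\pi(u)-(1-p)W_\pi(-u),$$
and $H_p(\pi)=\inf_u\phi_\pi^p(u)$. Then $-\psi^p_\pi$ is a subgradient of $\phi^p_\pi$, $\phi_\pi^p(0)=1$, and $\phi^p_\pi(u)\ge\min\{p,1-p\}|u|$.

The generalization error and its optimal value are
$$\mathcal E_\pi(f)=\int V_\pi(yf(x))\,d\rho,\qquad\mathcal E_\pi^*=\int H_{p(x)}(\pi)\,d\rho_X.$$
By (2.2) and $|W_\tau|\le1$,
$$|\mathcal E_\pi(f)-\mathcal E_{\pi'}(g)|\le\|\pi-\pi'\|_*+\kappa\|f-g\|.\tag{2.3}$$
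Likewise $H_p(\pi)$ and $\mathcal E^*_\pi$ are 1-Lipschitz in $\pi$.

### 2.4 Online Learning Algorithm for Classification

Throughout, $\eta_t=\eta_1t^{-\alpha}$ with $\eta_1>0$ and $0<\alpha<1$. A *regularization sequence* is a nonincreasing sequence $\lambda_t\ge0$ with $\lambda_t\to0$ and $\eta_1\lambda_1\le1$. The choice $\lambda_t\equiv0$ is allowed. A *schedule* is any sequence $c_t\in[0,\infty]$, and $\tau_t=c_t/(1+c_t)$.

**Definition 2.3** The online LUM algorithm of [7] is given by $f_1=0$ and
$$f_{t+1}=(1-\eta_t\lambda_t)f_t+\eta_t\xi_tK_{x_t},\qquad\xi_t=y_tW_{\tau_t}(y_tf_t(x_t)).\tag{2.4}$$
Its expected excess error is $e_t=\mathbb E\,\mathcal R(\operatorname{sgn}f_t)-\mathcal R(f_{bayes})$.

We measure time by $S_t=\sum_{j<t}\eta_j$. For $r\ge0$, let $[r]$ denote the index $t$ with $S_t\le r<S_{t+1}$. Let $\pi_{r,L}\in\mathcal P$ be the law of $\tau_{[q]}$ when $q$ is uniform on $[r,r+L]$. Thus $\pi_{r,L}$ is the weighted empirical distribution of about $Lt^\alpha/\eta_1$ consecutive thresholds, starting at $t=[r]$. We write $\operatorname{Av}_S\varphi=\frac1S\int_0^S\varphi(r)\,dr$.

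**Definition 2.4** Let $\Delta_{l,L}(r)=\|\pi_{r,l}-\pi_{r,L}\|_*$. A schedule is *nonresonant* if $\Delta_{l,L}(r)\to0$ as $r\to\infty$ for all $0<l<L$. It is *nonresonant in mean* if $\operatorname{Av}_S\Delta_{l,L}\to0$ as $S\to\infty$ for all $0<l<L$.

Neither property depends on $\eta_1$.

Put $N_t=\min\{S_t,1/\lambda_t\}^{1/2}$. We call the sampling *admissible* if it is i.i.d., or if it has a drift exponent $b$ with $t^{-b}N_t\to0$. For $\lambda_t=\lambda_1t^{-\gamma}$ it suffices that $b>\gamma/2$, whereas [7] assumes $b>2\gamma$.

### 2.5 The Main Results

For i.i.d. samples, $\frac1T\sum_{t\le T}e_t$ is the expected fraction of online mistakes minus the Bayes risk.

**Theorem 2.5** For every schedule and every regularization sequence, the following are equivalent.

(i) The schedule is nonresonant in mean.

(ii) $\frac1T\sum_{t\le T}e_t\to0$ for every $X$, every universal kernel, every $\rho$ and every admissible sampling.

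(iii) $\frac1T\sum_{t\le T}e_t\to0$ for $X=[-1,1]$, every kernel $MG$ with $M>0$, and i.i.d. samples from every $\rho$ whose marginal is supported on four points.

Using the kernel $MG$ is the same as using $G$ with parameters $M\eta_t$ and $\lambda_t/M$. So (iii) concerns a single Gaussian kernel with an arbitrary initial step size.

**Theorem 2.6** (i) If the schedule is nonresonant, there is a regularization sequence, depending only on the schedule and the step sizes, such that $e_t\to0$ for every $X$, every universal kernel, every $\rho$, and every sampling which is i.i.d. or has a positive drift exponent.

(ii) Otherwise there are $M>0$ and a distribution with marginal supported on four points of $[-1,1]$ such that, for the kernel $MG$ and i.i.d. samples, $\limsup_te_t>0$ for every regularization sequence.

**Corollary 2.7** Let $\tau_t=\chi(t^\theta)$, where $0<\theta<1$ and $\chi:\mathbb R\to[0,1]$ is continuous, periodic and nonconstant. If $\theta\ne1-\alpha$, the schedule is nonresonant. If $\theta=1-\alpha$, it is not even nonresonant in mean.

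The damage caused by resonance is limited. In particular, it vanishes when the labels are noise free.

**Proposition 2.8** For every schedule, regularization sequence and universal kernel, and for i.i.d. samples,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}e_t\le\int_X\frac{|f_\rho|(1-|f_\rho|)}{1+|f_\rho|}\,d\rho_X\le3-2\sqrt2 .$$

## 3 Key Analysis and Conclusions

We first need a comparison theorem which is uniform over mixtures. The argument is the standard one of [15, 2].

**Lemma 3.9** For all $\pi\in\mathcal P$ and $f\in\mathcal H_K$,
$$\{\mathcal R(\operatorname{sgn}f)-\mathcal R(f_{bayes})\}^2\le\frac{2(a+1)}a\{\mathcal E_\pi(f)-\mathcal E_\pi^*\}.\tag{3.1}$$
If $K$ is universal and $\epsilon>0$, there is a finite set $\mathcal U_\epsilon\subset\mathcal H_K$ such that $\min_{g\in\mathcal U_\epsilon}\mathcal E_\pi(g)\le\mathcal E^*_\pi+\epsilon$ for all $\pi\in\mathcal P$.

**Proof** By (2.2) and $V_0''\le(a+1)/a$, we have $1-u\le V_\pi(u)\le1-u+\frac{a+1}{2a}u^2$. The upper bound gives $H_p(\pi)\le1-\frac a{2(a+1)}(2p-1)^2$. The lower bound gives $\phi_\pi^{p(x)}(f(x))\ge1$ on the set where $\operatorname{sgn}f\ne f_{bayes}$. The excess error is the integral of $|f_\rho|$ over this set, so the Cauchy–Schwarz inequality yields (3.1).

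Enumerate the rationals as $u_1=0,u_2,\dots$, and choose at each $x$ the best of $u_1,\dots,u_n$. By dominated convergence, the errors $\mathcal E_\pi$ of these simple functions tend to $\mathcal E^*_\pi$. Since $\mathcal H_K$ is dense in $L^1(\rho_X)$, we get $\inf_{\mathcal H_K}\mathcal E_\pi=\mathcal E_\pi^*$. Now take an $\epsilon/3$-minimizer for each element of a finite $\epsilon/3$-net of $\mathcal P$. ∎

Next we estimate the iterates. Write (2.4) as $f_{t+1}=f_t-\eta_t\nabla_t$. As in [7, Proposition 2.12], induction gives $\lambda_t\|f_t\|\le\kappa$. Hence $\|\nabla_t\|\le2\kappa$ and
$$\|f_{[q]}-f_{[r]}\|\le2\kappa(q-r+\eta_{[r]})\qquad(q\ge r).\tag{3.2}$$
Convexity gives $uW_\tau(u)\le V_\tau(0)-V_\tau(u)\le1$. Squaring (2.4), we obtain $\|f_{t+1}\|^2\le(1-\eta_t\lambda_t)\|f_t\|^2+C_0\eta_t$ with $C_0=2+\kappa^2\eta_1$. By induction,
$$\|f_t\|^2\le C_0N_t^2,\qquad\lambda_t\|f_t\|\le\sqrt{C_0\lambda_t}\to0.\tag{3.3}$$
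Under Definition 2.2, the function $x\mapsto\phi_\tau^{p(x)}(f(x))$ has $C^s$ norm $O(1+\|f\|)$, uniformly in $\tau$. Therefore
$$\Big|\int V_\tau(yf(x))\,d(\rho^{(t)}-\rho)\Big|\le\delta_t(1+\|f\|),\tag{3.4}$$
where $\delta_t=O(t^{-b})$. In the i.i.d. case we take $\delta_t=0$.

Let $F_r$ be the piecewise linear path with $F_{S_t}=f_t$, so that $\|F_r-f_{[r]}\|\le2\kappa\eta_{[r]}$. The usual regret inequality [8] takes the following form.

**Lemma 3.10** Let $r\le r'$, and let $g\in\mathcal H_K$ be bounded and depend only on $z_1,\dots,z_{[r]-1}$. Then
$$\begin{aligned}\tfrac12\mathbb E\|F_{r'}-g\|^2-\tfrac12\mathbb E\|F_r-g\|^2\le\int_r^{r'}\mathbb E\Big\{&\mathcal E_{\tau_{[q]}}(g)-\mathcal E_{\tau_{[q]}}(f_{[q]})+\lambda_{[q]}\langle f_{[q]},g-f_{[q]}\rangle\\&+\delta_{[q]}(2+\|g\|+\|f_{[q]}\|)+4\kappa^2\eta_{[q]}\Big\}\,dq.\end{aligned}$$

**Proof** For $S_t<q<S_{t+1}$, the derivative of $\frac12\|F_q-g\|^2$ is $\langle\nabla_t,g-f_t\rangle+(q-S_t)\|\nabla_t\|^2$. By convexity,
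$$\langle\nabla_t,g-f_t\rangle\le V_{\tau_t}(y_tg(x_t))-V_{\tau_t}(y_tf_t(x_t))+\lambda_t\langle f_t,g-f_t\rangle.$$
Both $g$ and $f_t$ are independent of $z_t$. Take expectations, apply (3.4) and integrate. ∎

The next lemma turns resonance into a gap between optimal risks. For $0<l<L$ put
$$J_p(r)=LH_p(\pi_{r,L})-lH_p(\pi_{r,l})-(L-l)H_p(\pi_{r+l,L-l}).$$

**Lemma 3.11** For $0<l<L$ and $\epsilon>0$, there are a finite set $\mathcal Q\subset(1/2,1)$ and $\zeta>0$ such that $\Delta_{l,L}(r)\ge\epsilon$ implies $\max_{p\in\mathcal Q}J_p(r)\ge\zeta$.

**Proof** Let $\pi\ne\pi'$. By the Appendix, $W_\pi(u)\ne W_{\pi'}(u)$ for some $u\in(0,1)$. Choose $p\in(1/2,1)$ with $(1-p)/p$ strictly between these two numbers. Then $\psi_\pi^p(u)$ and $\psi^p_{\pi'}(u)$ have opposite signs. So the coercive convex functions $\phi^p_\pi$ and $\phi^p_{\pi'}$ have no common minimizer, and
$$LH_p\big(\tfrac lL\pi+\tfrac{L-l}L\pi'\big)-lH_p(\pi)-(L-l)H_p(\pi')>0.$$
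The left side is continuous in $(\pi,\pi')$, and the set $\{\|\pi-\pi'\|_*\ge\epsilon\}$ is compact. Hence finitely many $p$ give a uniform positive bound on this set. Finally, $\Delta_{l,L}(r)\le\|\pi_{r,l}-\pi_{r+l,L-l}\|_*$. ∎

We also use a drift estimate in the manner of Hajek [16]. Put $\Gamma(u)=e^{u_+}-1-u_+$.

**Lemma 3.12** Let the real variables $Z_t$ and the events $\mathcal B_t$ be determined by $z_1,\dots,z_{t-1}$, with $|Z_{t+1}-Z_t|\le C\eta_t$. Suppose that for some $\beta>0$, some $R$ and all large $t$,
$$\mathbb E_{z_t}(Z_{t+1}-Z_t)\le-\beta\eta_t\quad\text{on }\{Z_t>R\}\setminus\mathcal B_t.$$
Then $\Gamma_t=\mathbb E\,\Gamma(Z_t-R)$ satisfies, for large $t$,
$$\Gamma_{t+1}\le(1-\tfrac\beta2\eta_t)\Gamma_t+(\beta+C)\eta_t\,\mathbb E\big[e^{(Z_t-R)_+}\mathbf 1_{\mathcal B_t}\big]+C^2\eta_t^2.$$
In particular, $\Gamma_t\to0$ if the events $\mathcal B_t$ are empty.

**Proof** For $|v|\le\log2$ we have $\Gamma(u+v)\le\Gamma(u)+\Gamma'(u)v+(1+\Gamma'(u))v^2$. Insert $u=Z_t-R$ and $v=Z_{t+1}-Z_t$, and take expectations. Now use $\Gamma'=0$ on $(-\infty,0]$, $\Gamma\le\Gamma'\le e^{u_+}$, and $C^2\eta_t\le\beta/2$ for large $t$. The last assertion follows from $\sum\eta_t=\infty$ and $\eta_t\to0$. ∎

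Finally, we note that
$$\frac1T\sum_{t\le T}e_t\to0\iff\operatorname{Av}_Se_{[r]}\to0.\tag{3.5}$$
Indeed, $0\le e_t\le1$ and $T\eta_T\le S_{T+1}\le T\eta_T/(1-\alpha)$. Splitting the sum at $t=\epsilon T$ for the upper bound gives, for every $\epsilon\in(0,1)$,
$$\frac{1-\alpha}T\sum_{t\le T}e_t\le\frac1{S_{T+1}}\sum_{t\le T}\eta_te_t\le\frac{\epsilon^{1-\alpha}}{1-\alpha}+\frac{\epsilon^{-\alpha}}T\sum_{t\le T}e_t.$$

## 4 The Proof of the Main Results

### 4.1 Sufficiency in Theorem 2.5

Assume (i). Put $\ell(r)=\mathbb E\,\mathcal E_{\tau_{[r]}}(f_{[r]})$. By (3.3), $\ell(r)=O(1+\sqrt r)$. Hence, for each fixed $l>0$,
$$\operatorname{Av}_S\frac1l\int_r^{r+l}\ell(q)\,dq=\operatorname{Av}_S\ell+o(1).$$
By (2.3) and (3.2), for $l<1$,
$$\Big|\frac1l\int_r^{r+l}\ell(q)\,dq-\mathbb E\,\mathcal E_{\pi_{r,1}}(f_{[r]})\Big|\le2\kappa^2(l+\eta_{[r]})+\Delta_{l,1}(r).$$
Average over $r$, let $S\to\infty$, and then let $l\to0$. This gives
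$$\operatorname{Av}_S\Big\{\mathbb E\,\mathcal E_{\pi_{r,1}}(f_{[r]})-\int_r^{r+1}\ell(q)\,dq\Big\}\to0.\tag{4.1}$$

We now show that the iterate slows down. As in [17], we compare with an earlier iterate: apply Lemma 3.10 with $r'=r+1$ and $g=f_{[r]}$. The terms containing $\lambda$, $\delta$ and $\eta$ tend to zero as $r\to\infty$, by (3.2), (3.3) and admissibility. The remaining terms form the expression in braces in (4.1). Therefore
$$\operatorname{Av}_S\mathbb E\|F_{r+1}-F_r\|^2\to0.\tag{4.2}$$

Fix $\epsilon>0$, and let $g_r$ be the first element of $\mathcal U_\epsilon$ minimizing $\mathcal E_{\pi_{r,1}}$. Lemma 3.10 with $g=g_r$ gives
$$\int_r^{r+1}\ell(q)\,dq-\mathcal E^*_{\pi_{r,1}}\le\epsilon+\tfrac12\mathbb E\|F_r\|^2-\tfrac12\mathbb E\|F_{r+1}\|^2+\mathbb E\langle g_r,F_{r+1}-F_r\rangle+o(1).$$
On averaging, the squared norms telescope and contribute at most $O(1/S)$. The inner product contributes $o(1)$ by (4.2), since $\mathcal U_\epsilon$ is finite. No bound on the variation of $g_r$ is needed. With (4.1), and since $\epsilon$ is arbitrary,
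$$\operatorname{Av}_S\big\{\mathbb E\,\mathcal E_{\pi_{r,1}}(f_{[r]})-\mathcal E^*_{\pi_{r,1}}\big\}\to0.$$
Now (3.1), Jensen's inequality and (3.5) prove (ii). Clearly (ii) implies (iii).

### 4.2 Sufficiency in Theorem 2.6

Let the schedule be nonresonant, and put
$$\omega(r,L)=\sup_{0<q\le L}q\|\pi_{r,q}-\pi_{r,1}\|_*.$$
The expression under the supremum is 1-Lipschitz in $q$ and tends to zero for each $q$. So $\omega(r,L)\to0$ for each $L$. Choose $T_1=0$ and $T_k\ge\max\{4^k,2T_{k-1}\}$ for $k\ge2$, such that $\omega(r,\sqrt k)\le k^{-2}$ whenever $r\ge T_k/2$. Define
$$\lambda_t=\eta_1^{-1}k^{-1/6}\quad\text{when }T_k\le S_t<T_{k+1}.$$

Fix such a $t$ with $k$ large. Put $\lambda=\lambda_t$, $L=\sqrt k$, $r=S_t-L$ and $\pi=\pi_{r,1}$. Let $g$ minimize $\mathcal E_\pi+\frac\lambda2\|\cdot\|^2$ over $\mathcal H_K$. Then $\|g\|^2\le2/\lambda$, and for all $f\in\mathcal H_K$,
$$\mathcal E_\pi(g)-\mathcal E_\pi(f)+\lambda\langle f,g-f\rangle\le-\tfrac\lambda2\|f-g\|^2.\tag{4.3}$$
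For $q\in[r,S_t]$ we have $S_{[q]}\ge T_k/2$. Hence $|\lambda_{[q]}-\lambda|\le\lambda/k$, and $\eta_{[q]}$ and $\delta_{[q]}$ are exponentially small in $k$. Also $\|f_{[q]}\|^2\le C_0/\lambda$.

Let $r\le q_1\le S_t$. Cut $[q_1,S_t]$ into at most $Lk+1$ intervals of length at most $1/k$, and replace $f_{[q]}$ on each by its initial value. By (2.3) and (3.2),
$$\Big|\int_{q_1}^{S_t}(\mathcal E_{\tau_{[q]}}-\mathcal E_\pi)(f_{[q]})\,dq\Big|\le2(Lk+1)\omega(r,L)+4\kappa^2L(k^{-1}+\eta_{[r]})=O(k^{-1/2}).$$
The same bound holds with $g$ in place of $f_{[q]}$. For $D(q)=\mathbb E\|F_q-g\|^2$, Lemma 3.10 and (4.3) therefore give, uniformly in $q_1$,
$$D(S_t)+\lambda\int_{q_1}^{S_t}D(q)\,dq\le D(q_1)+O(k^{-1/2}).$$
First take $q_1=r$. Since $D(r)=O(1/\lambda)$, some $q\in[r,S_t]$ has $D(q)=O(\lambda^{-2}L^{-1})=O(k^{-1/6})$. Taking this point as $q_1$ gives $\mathbb E\|f_t-g\|^2=O(k^{-1/6})$.

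By Lemma 3.9, $\mathcal E_\pi(g)-\mathcal E_\pi^*\to0$ as $\lambda\to0$, uniformly in $\pi$. Thus (2.3) and (3.1) yield $e_t\to0$.

### 4.3 Necessity

Both necessity statements come from one construction.

**Proposition 4.13** Let $p\in(1/2,1)$, $0<l<L$ and $\zeta>0$. There are $M>0$ and a distribution with marginal supported on four points of $[-1,1]$ having the following property, for the kernel $MG$, i.i.d. samples, every schedule and every regularization sequence. If $r_n\to\infty$ and
$$\int_{r_n-T}^{r_n+T}e_{[q]}\,dq\to0\quad\text{for every }T>0,\tag{4.4}$$
then $\limsup_nJ_p(r_n)<\zeta$.

**Proof** We choose $h\in(0,1/2)$ and $\epsilon>0$ at the end. Put $M=2/(1-G(h,-h))>2$ and $K=MG$, and require $\epsilon M\le(1-p)/20$. Define $\rho$ by the following table.

| $x$ | $-1$ | $-h$ | $h$ | $1$ |
|---|---|---|---|---|
| $\rho_X(\{x\})$ | $\epsilon/2$ | $(1-\epsilon)/2$ | $(1-\epsilon)/2$ | $\epsilon/2$ |
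| $\rho_x(1)$ | $5/9$ | $1-p$ | $p$ | $5/9$ |

Motion at $\pm h$ is amplified at $\pm1$. We show that correct signs at $\pm1$ leave too little motion at $\pm h$ for $J_p$ to be large.

We have $K(h,h)-K(h,-h)=2$ and $K(h,h)+K(h,-h)=2(M-1)$. Put
$$g_o=\frac{K_h-K_{-h}}2,\quad g_e=\frac{K_h+K_{-h}}{2(M-1)},\quad w_t=\frac{f_t(h)-f_t(-h)}2,\quad v_t=\frac{f_t(h)+f_t(-h)}2.$$
Let $\perp$ denote projection onto the orthogonal complement of $\{K_h,K_{-h}\}$. Then $f_t=w_tg_o+v_tg_e+f_t^\perp$, and
$$f_t(\pm1)=\pm Aw_t+Bv_t+f_t^\perp(\pm1).\tag{4.5}$$
Here $B=g_e(1)\in(0,2]$ and $A=g_o(1)>0$. As $h\to0$, we have $M\to\infty$ and $A\sim e^{-1/(2\sigma^2)}/h\to\infty$.

*Step 1. Moments.* The iterates lie in the span of the four kernel sections. On this space, equivalence of norms gives $\mathcal E_\tau(f)\ge\beta_0\|f\|$ for some $\beta_0>0$ and all $\tau$. By convexity,
$$\mathbb E_{z_t}\|f_{t+1}\|^2\le\|f_t\|^2+2\eta_t(1-\beta_0\|f_t\|)+4\kappa^2\eta_t^2.$$
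We use the inequality
$$u'-u\le\frac{u'^2-u^2}{2u}\qquad(u>0).\tag{4.6}$$
It shows that, for large $t$, the drift of $\|f_t\|$ is at most $-\beta_0\eta_t/4$ when $\|f_t\|>2/\beta_0$. Lemma 3.12, applied to $k\|f_t\|$, gives
$$\sup_t\mathbb E\,e^{k\|f_t\|}<\infty\quad\text{for every }k>0.\tag{4.7}$$

*Step 2. A bound at $\pm h$ independent of $h$ and $\epsilon$.* Write $\phi_t=\phi^p_{\tau_t}$ and $\psi_\pm=\psi^p_{\tau_t}(w_t\pm v_t)$. The mean of $\xi_t$ is $\psi_+$ given $x_t=h$, and $-\psi_-$ given $x_t=-h$. Hence
$$\begin{aligned}\mathbb E_{z_t}(w_{t+1}-w_t)&=\eta_t\{-\lambda_tw_t+\tfrac12(\psi_++\psi_-)+\vartheta_1\},\\\mathbb E_{z_t}(v_{t+1}-v_t)&=\eta_t\{-\lambda_tv_t+\tfrac{M-1}2(\psi_+-\psi_-)+\vartheta_2\},\end{aligned}$$
where $|\vartheta_i|\le2\epsilon M$.

For $m\in\mathbb R$ and $\frac1{M-1}\le\nu\le1$, put
$$Q_t=\tfrac12(w_t-m)^2+\tfrac\nu2v_t^2,\qquad U_t=(w_t^2+v_t^2)^{1/2}.$$
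Monotonicity gives $v_t(\psi_+-\psi_-)\le0$. So in an upper bound for the drift of $Q_t$ we may replace the factor $\nu(M-1)$ by $1$. The terms containing $\psi_\pm$ then add up to $\frac12\sum_\pm(w_t\pm v_t-m)\psi_\pm$. By convexity,
$$\mathbb E_{z_t}Q_{t+1}-Q_t\le\eta_t\Big\{\phi_t(m)-\frac12\sum_\pm\phi_t(w_t\pm v_t)+2\epsilon M(|m|+2U_t)+\frac{\lambda_tm^2}4\Big\}+O(\eta_t^2).\tag{4.8}$$

Take $m=0$ and $\nu=1$. Since $\frac12\sum_\pm\phi_t(w_t\pm v_t)\ge(1-p)U_t/\sqrt2$, the braces are at most $1-(1-p)U_t/2$. Put $R=4/(1-p)$. By (4.6), the drift of $U_t$ on $\{U_t>R\}$ is at most $-(1-p)\eta_t/8$ for large $t$. Lemma 3.12 gives
$$\mathbb E(U_t-R)_+^2\to0.\tag{4.9}$$

*Step 3. Correct signs force bounded values at $\pm1$.* Put $Z_t=f_t^\perp(1)+f_t^\perp(-1)$. By symmetry,
$$Z_{t+1}=(1-\eta_t\lambda_t)Z_t+\eta_t\mu\xi_t\mathbf 1_{\{|x_t|=1\}},\qquad\mu=\tfrac12\|K_1^\perp+K_{-1}^\perp\|^2.$$
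Strict positive definiteness gives $\mu>0$. Define
$$\mathcal B_t=\{U_t>R+1\}\cup\{f_t(1)<0\}\cup\{f_t(-1)<0\}.$$
A wrong sign at $1$ or $-1$ costs excess error $\epsilon/18$. With (4.9), this gives $\mathbb P(\mathcal B_t)\le18e_t/\epsilon+o(1)$.

Let $R_1=2(1+a)+4(R+1)$. On $\{Z_t>R_1\}\setminus\mathcal B_t$, both values $f_t(\pm1)$ are nonnegative, and by (4.5) one of them exceeds $1+a$. Now $\psi_\tau^{5/9}(u)\le1/9$ for $u\ge0$, and $\psi^{5/9}_\tau(u)\le-1/6$ for $u\ge1+a$. So the drift of $Z_t$ on this event is at most $-\beta\eta_t$, with $\beta=\mu\epsilon/36$.

By Lemma 3.12, (4.7) and the Cauchy–Schwarz inequality, the sequence $\Gamma_t=\mathbb E\,\Gamma(Z_t-R_1)$ is bounded and, for large $t$,
$$\Gamma_{t+1}\le(1-\tfrac\beta2\eta_t)\Gamma_t+C\eta_t(\sqrt{e_t}+o(1)).$$
Iterate from $t=[r_n-T]$, use (4.4), and let first $n\to\infty$ and then $T\to\infty$. We obtain $\Gamma_{[r_n+q]}\to0$ uniformly for $0\le q\le L+1$.

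Put $R_2=R_1+1+4(R+1)$. On $\{Z_t\le R_1+1\}\setminus\mathcal B_t$ we have $0\le f_t(1)\le R_2$. Hence the expected Lebesgue measure of
$$\{q\in[0,L+1]:f_{[r_n+q]}(1)\notin[0,R_2]\}$$
tends to zero. If $f_{[r_n+q]}(1)\notin[-1,R_2+1]$ for a single $q\in[0,L]$, then by (3.2) this set has measure at least $1/(4M)$ for large $n$. Markov's inequality gives
$$\mathbb P\{-1\le f_{[r_n+q]}(1)\le R_2+1\text{ for all }q\in[0,L]\}\to1.\tag{4.10}$$

*Step 4. The coordinate $w_t$ hardly moves.* Consider increments between the indices $[r_n]$ and $[r_n+q]$, where $0\le q\le L$. By (3.2), they are all bounded by a deterministic constant. Up to $o(1)$ terms:

- the expected absolute increment of $f_t(1)$ is at most $R_2+2$, by (4.10);
- that of $Bv_t$ is at most $4R$, by (4.9);
- that of $f^\perp_t(1)$ is at most $\epsilon ML\le L$, by (3.3) and $|K_{x_t}^\perp(1)|\le M\mathbf 1_{\{|x_t|=1\}}$.

Thus (4.5) gives
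$$\sup_{0\le q\le L}\mathbb E|w_{[r_n+q]}-w_{[r_n]}|\le\frac{C_1}A+o(1),\tag{4.11}$$
where $C_1=R_2+2+4R+L$ depends only on $a$, $p$ and $L$.

*Step 5. The bound on $J_p$.* Let $I$ be $[r_n,r_n+l]$ or $[r_n+l,r_n+L]$, and let $\pi_I$ be its threshold distribution. Let $m$ minimize $\phi^p_{\pi_I}$, so that $|m|\le R$. Sum (4.8) over the indices between the endpoints of $I$, with this $m$ and $\nu=1/(M-1)$.

By (4.9) and (4.11), the expected decrease of $Q_t$ over $I$ is at most
$$\frac{4RC_1}A+\frac{R^2}{2(M-1)}+o(1).$$
Also $\frac12\sum_\pm\phi_t(w_t\pm v_t)\ge\phi_t(w_t)$, and the sums differ from the corresponding integrals by $o(1)$. Hence
$$\int_I\mathbb E\,\phi_{[q]}(w_{[q]})\,dq\le|I|H_p(\pi_I)+\frac{4RC_1}A+\frac{R^2}{2(M-1)}+6R\epsilon M|I|+o(1).$$
On the other hand, replacing $w_{[q]}$ by $w_{[r_n]}$ and using (4.11),
$$\int_{r_n}^{r_n+L}\mathbb E\,\phi_{[q]}(w_{[q]})\,dq\ge LH_p(\pi_{r_n,L})-\frac{LC_1}A-o(1).$$
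Adding the two upper bounds and comparing, we find
$$\limsup_nJ_p(r_n)\le\frac{(8R+L)C_1}A+\frac{R^2}{M-1}+6RL\epsilon M.$$
Choose $h$ small and then $\epsilon$ small, so that the right side is less than $\zeta$. ∎

**Proof of Theorem 2.6 (ii)** Suppose the schedule is not nonresonant. By Lemma 3.11 there are $l,L,p,\zeta$ and $r_n\to\infty$ with $J_p(r_n)\ge\zeta$. Take the example of Proposition 4.13. If $e_t\to0$, then (4.4) holds, which is a contradiction. ∎

**Proof of Theorem 2.5, (iii) implies (i)** Suppose (i) fails. Since $\Delta_{l,L}\le1$, some set $\{r:\Delta_{l,L}(r)\ge\epsilon\}$ has positive upper density. By Lemma 3.11, so does $\mathcal T=\{r:J_p(r)\ge\zeta\}$ for some $p$ and $\zeta$. Take the example of Proposition 4.13.

If (iii) holds, then by (3.5) and Markov's inequality the set $\{r\ge n:\int_{r-n}^{r+n}e_{[q]}\,dq>1/n\}$ has density zero for each $n$. Choose $r_n\in\mathcal T$ outside this set, with $r_n\ge n$. Then (4.4) holds and $J_p(r_n)\ge\zeta$, a contradiction. ∎

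### 4.4 The Proof of Proposition 2.8

Put $\Psi_t(x)=\psi_{\tau_t}^{p(x)}(f_t(x))$. For $g\in\mathcal H_K$, (2.4) and (3.3) give
$$\mathbb E\int\Psi_tg\,d\rho_X=\eta_t^{-1}\mathbb E\langle f_{t+1}-f_t,g\rangle+o(1).$$
By summation by parts, the first terms on the right add up over $t\le T$ to $O(\sqrt{S_{T+1}}/\eta_T)=o(T)$. Hence
$$\frac1T\sum_{t\le T}\mathbb E\int\Psi_tg\,d\rho_X\to0.\tag{4.12}$$
Since $|\Psi_t|\le1$, this extends by density to all $g\in L^1(\rho_X)$.

Let $P=(1+|f_\rho|)/2$. Since $0\le W_\tau\le1$ and $W_\tau=1$ on $(-\infty,0]$,
$$f_{bayes}\Psi_t\ge P\,\mathbf 1_{\{\operatorname{sgn}f_t\ne f_{bayes}\}}-(1-P).$$
Multiply by $|f_\rho|/P$, integrate, and use (4.12) with $g=f_\rho/P$. This gives the first inequality. The maximum of $u(1-u)/(1+u)$ on $[0,1]$ is $3-2\sqrt2$. ∎

## 5 Examples

**Proof of Corollary 2.7** Let $P$ be a period of $\chi$, and let $\pi_\chi$ be the law of $\chi$ over one period. For $t=[r]$, uniformly in $0\le q\le L$, we have $[r+q]-t=qt^\alpha/\eta_1+o(t^\alpha)$. Therefore
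$$[r+q]^\theta-t^\theta=t^{\theta+\alpha-1}\{\theta q/\eta_1+o(1)\}.$$

(1) If $\theta<1-\alpha$, the right side tends to zero. So $\pi_{r,l}$ and $\pi_{r,L}$ are both within $o(1)$ of the point mass at $\tau_t$.

(2) If $\theta>1-\alpha$, group the indices $j$ in the window according to $kP\le j^\theta<(k+1)P$. A complete group has size of order $t^{1-\theta}$, which tends to infinity and is $o(t^\alpha)$. Within a group, the weights $\eta_j$ and the spacings $(j+1)^\theta-j^\theta$ are constant up to factors $1+o(1)$. Convergence of Riemann sums gives $\pi_{r,L}\to\pi_\chi$ for every $L$.

(3) If $\theta=1-\alpha$, take $L=P\eta_1/\theta$. Then $\pi_{r,L}\to\pi_\chi$. This law has a distance $d_0>0$ from the set of point masses. For small $l$ and large $r$, $\pi_{r,l}$ is within $d_0/2$ of a point mass. Thus $\liminf_r\Delta_{l,L}(r)\ge d_0/2$. ∎

Three further examples illustrate Definition 2.4.

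*Convergent and cyclic schedules.* Suppose that $c_t$ converges in $[0,\infty]$, at any speed, or that it is periodic in $t$. Then $\pi_{r,L}$ has a limit independent of $L$, so the schedule is nonresonant.

*Doubling epochs.* Switch between two distinct thresholds $\tau,\tau'$ at the times $t=2^k$. There are $O(\log S)$ switches with $S_t\le S$, so the schedule is nonresonant in mean. But $\Delta_{1,2}(S_{2^k}-1)=|\tau-\tau'|/2$ for large $k$. The average error is therefore universally consistent, while no regularization sequence makes the last iterate so.

*Constant local mean.* Let $\tau_t=1/4$ when $\lfloor S_t\rfloor$ is even, and let $\tau_t$ alternate between $0$ and $1/2$ otherwise. The mean of $\pi_{r,L}$ tends to $1/4$ for every $L$. However, $\pi_{r,2}$ tends to a law with three atoms, while $\pi_{r,1/2}$ is a point mass for a set of $r$ of density $1/4$. So this schedule is not consistent, even in mean. Stationarity of the local mean of the thresholds is not enough.

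## 6 Conclusions

The LUM threshold may wander slowly or oscillate quickly, and it need not converge. Universal consistency fails precisely when the local distribution of the thresholds keeps changing on the scale of $1/\eta_t$ iterations. For the average error, this characterization holds with every regularization sequence, including zero. For the last iterate, it identifies the schedules for which a suitable regularization sequence exists. We do not decide whether every prescribed regularization sequence then works, nor whether the constant in Proposition 2.8 is optimal. No approximation condition is assumed, and no learning rates are claimed.

## Appendix

**Proof of (2.2)** For $\tau<1$ we have $V_\tau(u)=(1-\tau)V_0(v)$ with $v=(u-\tau)/(1-\tau)$. Hence
$$-\partial_\tau V_\tau(u)=V_0(v)+(v-1)W_0(v)=\frac{(1+1/a)v_+}{(1+v_+/a)^{a+1}}.$$
This lies in $[0,1]$ by Bernoulli's inequality. Integrate in $\tau$, and note that $V_\tau(u)\to V_1(u)$ as $\tau\to1$. ∎

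**Proof that $W_\pi$ on $(0,1)$ determines $\pi$** For $0\le\tau\le u<1$ put
$$k(\tau,u)=\frac{(a+1)(1-u)}{a(1-\tau)^2}\Big(1+\frac{u-\tau}{a(1-\tau)}\Big)^{-a-2}.$$
This function is smooth, $k(u,u)>0$, and $k=\partial_\tau W_\tau(u)$ for $\tau<u$. Also $W_\tau(u)=1$ for $\tau\ge u$. By Fubini's theorem,
$$1-W_\pi(u)=\int_0^uk(v,u)\,\pi([0,v])\,dv.$$
Suppose $W_\pi=W_{\pi'}$ on $(0,1)$, and put $\Phi(v)=(\pi-\pi')([0,v])$. Differentiating gives, for almost every $u$,
$$k(u,u)\Phi(u)=-\int_0^u\partial_uk(v,u)\Phi(v)\,dv.$$
Gronwall's inequality shows that $\Phi=0$ almost everywhere on each $[0,u_0]$ with $u_0<1$. By right continuity, $\Phi=0$ on $[0,1)$. Both measures have mass one, so $\pi=\pi'$. ∎

## References

[1] Liu Y, Zhang H H, Wu Y. Hard or soft classification? Large-margin unified machines[J]. Journal of the American Statistical Association, 2011, 106(493): 166–177.

[2] Benabid A, Fan J, Xiang D H. Comparison theorems on large-margin learning[J]. International Journal of Wavelets, Multiresolution and Information Processing, 2021, 19(5): 2150015.

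[3] Fan J, Xiang D H. Quantitative convergence analysis of kernel based large-margin unified machines[J]. Communications on Pure and Applied Analysis, 2020, 19(8): 4069.

[4] Hu T, Xiang D H, Zhou D X. Online learning for quantile regression and support vector regression[J]. Journal of Statistical Planning and Inference, 2012, 142(12): 3107–3122.

[5] Smale S, Zhou D X. Online learning with Markov sampling[J]. Analysis and Applications, 2009, 7(1): 87–113.

[6] Hu T, Zhou D X. Online learning with samples drawn from non-identical distributions[J]. Journal of Machine Learning Research, 2009, 10: 2873–2898.

[7] Wang Z X. Online LUM classification with varying thresholds and non-identical sampling distributions[J]. Journal of Mathematics (Wuhan), 2023, 43(3): 229–246.

[8] Zinkevich M. Online convex programming and generalized infinitesimal gradient ascent[C]. International Conference on Machine Learning, 2003: 928–936.

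[9] Besbes O, Gur Y, Zeevi A. Non-stationary stochastic optimization[J]. Operations Research, 2015, 63(5): 1227–1244.

[10] Lei Y, Shi L, Guo Z C. Convergence of unregularized online learning algorithms[J]. Journal of Machine Learning Research, 2018, 18: 1–33.

[11] Wang I J, Chong E K P, Kulkarni S R. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms[J]. Advances in Applied Probability, 1996, 28(3): 784–801.

[12] Ruiz-Garcia M, Zhang G, Schoenholz S S, Liu A J. Tilting the playing field: dynamical loss functions for machine learning. arXiv:2102.03793, 2021.

[13] Banman K, Peet-Pare L, Hegde N, Fyshe A, White M. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992, 2022.

[14] Steinwart I. On the influence of the kernel on the consistency of support vector machines[J]. Journal of Machine Learning Research, 2001, 2: 67–93.

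[15] Zhang T. Statistical behavior and consistency of classification methods based on convex risk minimization[J]. Annals of Statistics, 2004, 32(1): 56–85.

[16] Hajek B. Hitting-time and occupation-time bounds implied by drift analysis with applications[J]. Advances in Applied Probability, 1982, 14(3): 502–525.

[17] Shamir O, Zhang T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes[C]. International Conference on Machine Learning, 2013: 71–79.
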